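# Global Convergence of Full-Gradient Q-Learning and Successor Feature Learning with Wide Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successor features (SFs) let a reinforcement learning agent reuse its policies under new rewards, provided that the SFs are accurate. With neural networks and off-policy data, semi-gradient updates can be unstable. Full-gradient updates descend on the Bellman residual instead, but this objective is nonconvex in control, and stationarity says little about the learned policy. We prove global convergence. A sufficiently wide deep ReLU network, trained from random initialization by stochastic gradient descent on a Bellman residual with clipped targets, learns the optimal action values and the SFs of near-optimal policies to any accuracy. Generalized policy improvement then attains its ideal guarantee on all new tasks at once. The state space may be continuous, the discount factor is arbitrary, and a stream of single transitions suffices. We assume only qualitative coverage and a weak regularity condition, which allows piecewise Lipschitz deterministic dynamics and arbitrary transition densities. No realizability, Bellman completeness, concentrability bound, action gap or boundedness of the iterates is assumed. Residual-gradient Q-learning with a clipped target is a special case.

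## I. Introduction

Deep reinforcement learning (RL) combines function approximation, bootstrapping and off-policy data. Together these can make semi-gradient updates diverge [5], [6]. The problem is acute for transfer with successor features (SFs) [2], [3]. Generalized policy improvement (GPI) uses SFs to evaluate policies under rewards on which they were never trained, so errors that were harmless in training can decide the transferred policy.

Baird [5] proposed to differentiate the Bellman residual through both the prediction and the target. Avrachenkov et al. [7] developed this idea into Full-Gradient DQN. Shrirao, Priyadarshi and Diddigi [1] carried it to SFs with the algorithm FG-SFRQL. They show that, on finite state spaces, bounded runs approach a chain transitive set, which under further conditions, including the absence of ties, consists of stationary points.

This leaves the main question open: *does full-gradient training of a neural network find the right values and the right SFs?* The objective is nonconvex even as a function of the network's output. On a continuous state space, its gradient can also be arbitrarily small while the residual is large, because a network responds slowly to errors of high frequency.

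We answer the question positively for wide networks. The idea is that a network needs as long to create fine structure as to remove it. Hence the residual cannot outrun the scales that training is able to correct.

The contributions are the following.

1. We give a full-gradient SF algorithm with GPI targets and one continuous objective. It uses no target network, no projection of the parameters and no simulator resets.
2. We prove that its last iterate approximates the optimal values and the corresponding SFs, and we derive the transfer guarantee (Theorem 1). For smooth transition kernels, the limiting dynamics have residual $O(\log t/t)$ (Proposition 2).
3. We show that the analogous conclusion fails for the limiting dynamics of the semi-gradient update and of FG-SFRQL (Proposition 3).

The theorem concerns the neural tangent kernel regime and a fixed data distribution. It is a consistency theorem and gives no explicit bound on the width.

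## II. Related Work

### A. Successor Features and Transfer

SFs and GPI are due to Barreto et al. [3], building on [2], and were extended to nonlinear rewards in [4]. Zhang et al. [10] analyze semi-gradient SF learning from an initialization near the solution. The analysis in [1] needs no such initialization, but it does not identify the limit with the SFs of any policy.

### B. Residual Gradients and Stability

Full-Gradient DQN was analyzed up to stationarity in [7]. Lee and Yang [8] obtain stationarity with linear features and convergence to $Q^*$ with a table. Polyak–Łojasiewicz inequalities have been used for the soft residual [9]. That route is closed here, since on a continuous state space the kernel operator has eigenvalues tending to zero. Substitutes for a second next-state sample appear in [18].

### C. Convergence Analysis with Neural Networks

The analyses of neural Q-learning in [11], [12] project the iterates and assume a condition that ties the data distribution to greedy policies. The infinite-horizon result of [13] needs a finite state space and a small discount factor. Fitted Q-iteration is analyzed in [14] with exact regression, a closure assumption and bounded concentrability. Local averaging methods are consistent [15], but they do not train a network.

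The closest result in spirit is the global convergence of wide networks on residual losses for semilinear PDEs [16]. We know of no earlier global result for gradient-trained off-policy control under assumptions like those of Section VI. Our proof borrows the set-valued viewpoint of [1], [25] and the nonsmooth chain rule of [26]. Its central estimate is a condition of Cerami type [17].

## III. Background

### A. Successor Features

The state space $\mathcal S$ is a Borel subset of a closed ball $\Omega\subset\mathbb R^n$. The action set $\mathcal A$ is finite, $P$ is the transition kernel, $\gamma\in[0,1)$, and $B=1/(1-\gamma)$. Terminal states are modelled as absorbing states.

The feature map $\phi(s,a,s')\in[-1,1]^d$ is any Borel function. A task is a vector $w$ with $\|w\|_1\le1$, and its reward is $w\cdot\phi$. The SFs of a policy $\pi$ are
$$\psi^\pi(s,a)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t,s_{t+1})\ \Big|\ s_0=s,\ a_0=a\Big].$$
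Thus $Q^\pi_w=w\cdot\psi^\pi$. One-hot features give the representation used in [1], [4]. We write $V^\pi_w(\nu_0)$ for the expected return from an initial law $\nu_0$, and mark optimal values with a star.

### B. Generalized Policy Improvement

Given policies $\pi_1,\dots,\pi_m$ and a task $w$, GPI acts greedily with respect to $\max_i w\cdot\psi^{\pi_i}(s,a)$. With exact SFs, it is no worse than any $\pi_i$ [3].

## IV. Algorithmic Setup and Notation

Fix training tasks $w_1,\dots,w_m$ and a temperature $\tau>0$. Let $Q_i^*=Q^*_{w_i}$, and let $\pi_i(a\mid s)\propto\exp(Q_i^*(s,a)/\tau)$. These are the library policies whose SFs are to be learned.

One network serves all tasks. At each state it returns $f(s)\in\mathbb R^{\mathcal A\times D}$, where $D=m(1+d)$. The coordinates $c=1,\dots,D$ of $f(s,a)$ are ordered as
$$(q_1,\psi_1,\dots,q_m,\psi_m),\qquad q_i\in\mathbb R,\quad \psi_i\in\mathbb R^d.$$
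The immediate target is $y=(w_1\cdot\phi,\ \phi,\ \dots,\ w_m\cdot\phi,\ \phi)$.

Let $\operatorname{clip}$ denote entrywise truncation to $[-B,B]$. For $z\in\mathbb R^{\mathcal A\times D}$, let $\bar q_i,\bar\psi_i$ be the components of $\operatorname{clip}z$. The GPI scores of task $i$ are
$$U_i(a)=\max\Big\{\bar q_i(a),\ \max_{j<i}w_i\cdot\bar\psi_j(a)\Big\}.$$
The *backup* $\sigma(z)\in\mathbb R^D$ has components
$$\sigma_{q_i}(z)=\gamma\max_aU_i(a),\qquad \sigma_{\psi_i}(z)=\gamma\,\frac{\sum_ae^{U_i(a)/\tau}\,\bar\psi_i(a)}{\sum_ae^{U_i(a)/\tau}}.\tag{1}$$

Fixing a branch of every truncation and every maximum gives a smooth map, which equals $\sigma$ on the closed set where those branches are valid. There are finitely many such *pieces*. Let $\partial\sigma(z)$ be the convex hull of the Jacobians of the pieces valid at $z$. This set-valued map is upper semicontinuous. A fixed Borel tie-breaking rule selects $J^\circ(z)\in\partial\sigma(z)$.

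## V. Loss and Full Gradient

Pivots $(s,a)$ are drawn from a distribution $\mu$. Define
$$(\mathcal Tf)(s,a)=\mathbb E\big[y(s,a,s')+\sigma(f(s'))\mid s,a\big],\qquad\delta_f=f-\mathcal Tf,\qquad E(f)=\tfrac12\mathbb E_\mu|\delta_f|^2.$$

Each update uses a transition $(s,a,s')$ and a *companion* $(\bar s,\bar a,\bar s')$, chosen in either of two ways.

- **Repeated sampling.** The pivot is the same and $\bar s'$ is an independent next state. For deterministic dynamics, the companion is the transition itself.
- **Nearest-neighbour sampling.** Among $N$ fresh transitions, take the one whose pivot is nearest to $(s,a)$. Actions are coded as integers and ties are broken at random.

> **Algorithm 1: Full-gradient learning of values and SFs**
>
> **Require:** step size $\alpha$, training time $T$
>
> 1. Draw $\theta_0$ at random.
> 2. **For** $k=0,\dots,\lfloor T/\alpha\rfloor-1$:
>    - Draw $(s,a)\sim\mu$, $s'\sim P(\cdot\mid s,a)$ and a companion, independently of the past.
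>    - $\hat\delta\leftarrow f(s,a;\theta_k)-y(\bar s,\bar a,\bar s')-\sigma(f(\bar s';\theta_k))$.
>    - $\theta_{k+1}\leftarrow\theta_k-\alpha\big[\nabla f(s,a;\theta_k)-J^\circ(f(s';\theta_k))\,\nabla f(s';\theta_k)\big]^{\top}\hat\delta$.
> 3. **Return** the last network, $\hat f=(\hat q_1,\hat\psi_1,\dots,\hat q_m,\hat\psi_m)$.

*What the update minimizes.* Put $\kappa=\max(1,B/\tau)$ and $\omega_c=(2\kappa B)^c$. Let $\|v\|_\omega=\max_c|v_c|/\omega_c$ on $\mathbb R^D$, and let $\|z\|_\omega=\max_a\|z(a)\|_\omega$ on $\mathbb R^{\mathcal A\times D}$.

**Proposition 1 (The backup).** *Let $\lambda=(1+\gamma)/2$.*

*(a) We have $\sigma=\sigma\circ\operatorname{clip}$, and the entries of $\mathcal Tf$ lie in $[-B,B]$. Every $J\in\partial\sigma(z)$ satisfies $Jz=J\operatorname{clip}z$ and $\|Jh\|_\omega\le\lambda\|h\|_\omega$ for all $h$.*

*(b) Along a Lipschitz curve $z_t$, for almost every $t$, $\frac{d}{dt}\sigma(z_t)=J\dot z_t$ for all $J\in\partial\sigma(z_t)$. In particular, $\sigma$ is $\lambda$-Lipschitz for $\|\cdot\|_\omega$.*

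*(c) The unique bounded fixed point of $\mathcal T$ is $f^*=(Q_1^*,\psi^{\pi_1},\dots,Q_m^*,\psi^{\pi_m})$.*

The proof is in Appendix B.

*Comparison with FG-SFRQL.* The target in [1] evaluates a vector of SFs at a greedy action, so it jumps at ties. In (1), the hard maximum acts only on scalars, and the SFs use a softmax through which we also differentiate. With the single head $q_1$, Algorithm 1 is residual-gradient Q-learning [5] with a clipped target.

Clipping is needed for the residual to identify $Q^*$. Take $s'=s/2$ on the unit ball, with zero rewards. Then $q(s)=|s|^{\log_2\gamma}$ has zero unclipped residual, and it is square integrable if $\gamma>2^{-n/2}$.

## VI. Assumptions

**Assumption 1 (Sampling).** Write $\mu(ds,a)=\nu(ds)\mu(a\mid s)$. The measure $\nu$ is the sum of an absolutely continuous measure and a purely atomic one, either of which may vanish. Every $\mu(a\mid s)$ is positive. The law of the next state is absolutely continuous with respect to $\nu$.

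**Assumption 2 (Dynamics).** For every $\eta>0$ there are $\Lambda<\infty$ and a Borel set $\mathcal S_\eta$ with $\nu(\mathcal S_\eta)\ge1-\eta$ such that the following holds. For all $s,t\in\mathcal S_\eta$ and all $a$, some coupling of $s'\sim P(\cdot\mid s,a)$ and $t'\sim P(\cdot\mid t,a)$ satisfies
$$\Pr\big(|s'-t'|>\Lambda|s-t|\big)\le\eta.$$

**Assumption 3 (Network).** There are $L\ge2$ hidden layers of width $M$. With $\tilde s=(s,1)$,
$$z^1=W^1\tilde s,\qquad x^l=\max(z^l,0),\qquad z^{l+1}=\sqrt{2/M}\,W^{l+1}x^l,\qquad f(s;\theta)=z^{L+1}.$$
All weights are trained and are initially independent $\mathcal N(0,1)$. Backpropagation uses the derivative $0$ at the ReLU kink.

Assumption 1 bounds no density ratio. Its last condition is automatic when $\mu$ is a stationary or discounted occupancy measure of the behaviour policy. Since $\mu(a\mid s)>0$, it implies $\nu P_a\ll\nu$ for each kernel $P_a=P(\cdot\mid\cdot,a)$.

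Assumption 2 holds in each of the following cases.

- *Finite or countable state spaces.* Take $\mathcal S_\eta$ finite.
- *Arbitrary transition densities with respect to a common $\sigma$-finite measure.* By Lusin's theorem, $s\mapsto P(\cdot\mid s,a)$ is uniformly continuous in total variation on a compact set of large measure. Couple nearby states maximally. For the other pairs, use the boundedness of $\mathcal S$.
- *Systems $s'=F(s,a,\xi)$ with independent noise $\xi$, where $F(\cdot,a,\xi)$ is differentiable at $s$ for almost every $(s,\xi)$.* Use the same noise for both states. The ratio $\sup_t|F(t,a,\xi)-F(s,a,\xi)|/|t-s|$ is almost surely finite, and Markov's inequality gives $\mathcal S_\eta$. When $\nu$ has a density, this includes deterministic dynamics that are locally Lipschitz off a null set.

## VII. Set-Valued Mean Field

We use two known facts about the network.

**Lemma 1 (Neural tangent kernel).** *There is a continuous function $\mathsf k$ on $[-1,1]$ with $\mathsf k(0)>0$ such that the following hold, with $K(s,t)=|\tilde s||\tilde t|\,\mathsf k\big(\tilde s\cdot\tilde t/(|\tilde s||\tilde t|)\big)$.*

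*(a) ([19], [20].) For each scalar output $f_o$ and fixed $s,t$, $\nabla f_o(s;\theta_0)\cdot\nabla f_o(t;\theta_0)\to K(s,t)$ in probability as $M\to\infty$.*

*(b) ([21]–[23].) The reproducing kernel Hilbert space of $\mathsf k(x\cdot x')$ on the sphere $\mathbb S^n$ is the Sobolev space $H^p(\mathbb S^n)$, with $p=(n+1)/2$ and an equivalent norm.*

The map $s\mapsto\tilde s/|\tilde s|$ smoothly parametrizes an open hemisphere. Hence the Hilbert space of $K$ is $H^p(\Omega)$, the space of restrictions of $H^p(\mathbb R^n)$, again with an equivalent norm. Let $\mathcal H$ be the $\mathbb R^{\mathcal A\times D}$-valued space with kernel $K\cdot I$. It embeds compactly in $C(\Omega)$.

For continuous $f$ and a Borel selection $J(s')\in\partial\sigma(f(s'))$, define $g(f,J)\in\mathcal H$ by
$$\langle g(f,J),h\rangle_{\mathcal H}=\mathbb E\big[\delta_f(s,a)\cdot\big(h(s,a)-J(s')h(s')\big)\big],\qquad h\in\mathcal H.\tag{2}$$
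A *mean-field solution* is a continuous curve in $C(\Omega)$ such that
$$f_t=f_0-\int_0^tg_v\,dv,\qquad g_v=g(f_v,J_v),\tag{3}$$
for a jointly Borel selection $J_v(s')\in\partial\sigma(f_v(s'))$. Solutions need not be unique and may slide along ties. All remaining lemmas are proved in Appendix A.

**Lemma 2 (Wide networks).** *(a) The laws of $f(\cdot;\theta_0)$, $M\ge1$, are tight in $C(\Omega)$.*

*(b) For every $\rho<\infty$,*
$$\zeta_M(\rho):=\sup\big\|\nabla f(s;\theta)\nabla f(t;\theta')^\top-K(s,t)I\big\|\to0\quad\text{in probability}.$$
*The supremum is over $s,t\in\Omega$ and over $\theta,\theta'$ within Euclidean distance $\rho$ of $\theta_0$.*

**Lemma 3 (Descent and tracking).** *(a) Every solution satisfies $E(f_t)=E(f_0)-\int_0^t\|g_v\|_{\mathcal H}^2\,dv$.*

*(b) Fix $T,\eta>0$ and a compact set $\mathcal K\subset C(\Omega)$. Consider the event that $f(\cdot;\theta_0)\in\mathcal K$, but $\|\hat f-f_T\|_\infty>\eta$ for every solution starting in $\mathcal K$. Its probability tends to zero as $M\to\infty$, $\alpha\to0$ and, under nearest-neighbour sampling, $N\to\infty$.*

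## VIII. Main Result

**Theorem 1 (Global convergence and transfer).** *Let Assumptions 1–3 hold, and fix an initial law $\nu_0\ll\nu$. For every $\varepsilon>0$ there is $T_0$ such that, for every $T\ge T_0$, there are $M_0$, $N_0$ and $\alpha_0>0$ with the following property. If $M\ge M_0$, $\alpha\le\alpha_0$ and, under nearest-neighbour sampling, $N\ge N_0$, then with probability at least $1-\varepsilon$:*

*(i) for every $i$, $\|\hat q_i-Q_i^*\|_{L^2(\mu)}\le\varepsilon$ and $\|\hat\psi_i-\psi^{\pi_i}\|_{L^2(\mu)}\le\varepsilon$;*

*(ii) for every $i$, a greedy policy of $\operatorname{clip}\hat q_i$ has return at least $V^*_{w_i}(\nu_0)-\varepsilon$ on task $w_i$;*

*(iii) simultaneously for all tasks $w$, a greedy policy $\hat\pi_w$ of $\max_iw\cdot\operatorname{clip}\hat\psi_i$ satisfies*
$$V_w^{\hat\pi_w}(\nu_0)\ \ge\ \max_iV_w^{\pi_i}(\nu_0)-\varepsilon\ \ge\ V_w^*(\nu_0)-\frac{2\min_i\|w-w_i\|_1+\tau\log|\mathcal A|}{1-\gamma}-\varepsilon.$$

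*The statements about $\hat q_1$ also hold when $q_1$ is the only head.*

Informally, after time $t$ the network has moved a distance $\rho=O(\sqrt t)$ in $H^p$. This lets it create structure only down to the length scale $\rho^{-1/p}$. The Bellman operator preserves that scale, so the sign of the residual can be approximated at cost $O(\rho)$ in $H^p$. The residual is strongly correlated with this direction. A residual that stays large therefore forces the loss to fall at rate at least of order $1/t$, which cannot continue forever.

To make this precise, fix numbers $\rho_k\ge1$ and put $r_k=\rho_k^{-1/p}$. Call a uniformly bounded sequence of Borel functions $F_k:\mathcal S\to\mathbb R$ *slow* if, for every $\eta>0$, there are $\Lambda<\infty$ and Borel sets $G_k$ with $\nu(G_k)\ge1-\eta$ such that
$$|F_k(s)-F_k(t)|\le\eta+\Lambda|s-t|/r_k\qquad\text{for all }k\text{ and all }s,t\in G_k.\tag{4}$$
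A vector-valued sequence is slow if its entries are.

**Lemma 4 (Slow sequences).**

*(a) A fixed bounded Borel function is slow, and so is a bounded equicontinuous sequence. A Lipschitz function of finitely many slow sequences is slow. If $F_k$ is slow, so is $P_aF_k$.*

*(b) If $\|u_k\|_{H^p(\Omega)}=O(\rho_k)$, then the truncation of $u_k$ at any fixed level is slow.*

*(c) Let $F_k$ be slow with $|F_k|\le1$, and let $\eta\in(0,1)$. There are $C_\eta<\infty$ and functions $h_k$ with*
$$|h_k|\le1\ \text{on }\Omega,\qquad\|h_k\|_{H^p(\Omega)}\le C_\eta\rho_k,\qquad\nu\big(|h_k-F_k|>2\eta\big)\le\eta.$$

**Lemma 5 (Small residuals suffice).** *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that every continuous $\hat f$ with $E(\hat f)\le2\varepsilon'$ satisfies (i)–(iii).*

*Proof of Theorem 1.*

**Reduction to the mean field.** Take $\varepsilon'$ from Lemma 5. By Lemma 2(a), some compact set $\mathcal K$ contains the initial function with probability at least $1-\varepsilon/2$, for every $M$. Let $E_0=1+\max_{\mathcal K}E$.

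The function $\sqrt E$ is Lipschitz for the supremum norm. By Lemma 3(b), it therefore suffices to find $T_0$ such that every solution starting in $\mathcal K$ has $E(f_T)\le\varepsilon'$ for $T\ge T_0$.

**A lower bound on the gradient.** We claim that there is $c_0>0$ such that
$$\|g(f,J)\|_{\mathcal H}\ \ge\ \frac{c_0}{1+\|u\|_{\mathcal H}}\tag{5}$$
for every selection $J$, whenever $f=b+u$ with $b\in\mathcal K$, $u\in\mathcal H$ and $\varepsilon'\le E(f)\le E_0$.

Suppose not. Then there are such functions $f_k=b_k+u_k$ and selections $J_k$ with
$$\rho_k\|g_k\|_{\mathcal H}\to0,\qquad\text{where }\rho_k=1+\|u_k\|_{\mathcal H},\quad g_k=g(f_k,J_k).\tag{6}$$
Write $\delta_k=\delta_{f_k}$, and define slowness using these $\rho_k$.

**The sign of the residual is slow.** Fix $\eta\in(0,1)$, and let $F_k$ be the entrywise truncation of $\delta_k/\eta$ to $[-1,1]$. Put $B'=B+1+\max_{b\in\mathcal K}\|b\|_\infty$.

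The entries of $\mathcal Tf_k$ lie in $[-B,B]$. Hence truncating $u_k$ at level $B'$ changes neither $\operatorname{clip}f_k$ nor $F_k$. By Lemma 4(a,b), the following sequences are slow, in turn:
$$\operatorname{clip}f_k,\qquad\sigma(f_k),\qquad\mathcal Tf_k(\cdot,a)=\mathbb E[y\mid\cdot,a]+P_a\sigma(f_k),\qquad F_k.$$

**Testing with the sign.** Apply Lemma 4(c) to each entry $(a,c)$ of $F_k$, and multiply the resulting function by $\omega_c$. This gives $h_k\in\mathcal H$ with $\|h_k\|_{\mathcal H}=O(\rho_k)$ and $\|h_k(s)\|_\omega\le1$ at every state.

We have $\delta_{k,c}F_{k,c}\ge|\delta_{k,c}|-\eta$. Moreover, $h_{k,c}/\omega_c$ is within $2\eta$ of $F_{k,c}$ outside a set of $\mu$-measure at most $|\mathcal A|\eta$. Since $\mathbb E|\delta_k|^2\le2E_0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\delta_k(s,a)\cdot h_k(s,a)]\ \ge\ \sum_c\omega_c\,\mathbb E|\delta_{k,c}|-C\sqrt\eta,$$
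with $C$ independent of $k$ and $\eta$.

By Proposition 1(a), $|(J_k(s')h_k(s'))_c|\le\lambda\omega_c$. This bound needs no regularity of the greedy policy. Substituting in (2),
$$\langle g_k,h_k\rangle_{\mathcal H}\ \ge\ (1-\lambda)\sum_c\omega_c\,\mathbb E|\delta_{k,c}|-C\sqrt\eta.$$
The left side tends to zero by (6). As $\eta$ was arbitrary, $\mathbb E|\delta_k|\to0$.

**From $L^1$ to $L^2$.** Now test with $u_k$ itself. We have
$$u_k(s,a)-J_ku_k(s')=\delta_k(s,a)+\big[\mathcal Tf_k(s,a)-b_k(s,a)-J_kf_k(s')+J_kb_k(s')\big].$$
The bracket is uniformly bounded, because $J_kf_k=J_k\operatorname{clip}f_k$. Therefore
$$2E(f_k)\le\langle g_k,u_k\rangle_{\mathcal H}+C\,\mathbb E|\delta_k|\to0.$$
This contradicts $E(f_k)\ge\varepsilon'$ and proves (5).

**Convergence analysis.** Consider a solution starting in $\mathcal K$. By Lemma 3(a) and Cauchy–Schwarz, $\|f_t-f_0\|_{\mathcal H}\le\sqrt{tE_0}$. If $E(f_T)>\varepsilon'$, then (5) applies at every $t\le T$, since $E(f_t)$ is nonincreasing. Hence
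$$E_0\ \ge\ \int_0^T\|g_t\|_{\mathcal H}^2\,dt\ \ge\ \int_0^T\frac{c_0^2\,dt}{2(1+tE_0)}\ =\ \frac{c_0^2}{2E_0}\log(1+TE_0).$$
This is impossible for $T\ge T_0:=E_0^{-1}\exp(2E_0^2/c_0^2)$.

The argument is unchanged when $q_1$ is the only head. ∎

*Rates.* No rate can hold uniformly under Assumptions 1–3. Already for $\gamma=0$, the problem includes learning an arbitrary bounded Borel function [24, Ch. 7]. Smooth transitions do give a rate for the mean field. The start $f_0=0$ below corresponds to subtracting the network's initial output.

**Proposition 2 (Rate for smooth transitions).** *Suppose that $\mathbb E[y\mid s,a]$, and $\mathbb E[v(s')\mid s,a]$ for every Borel $v:\mathcal S\to[-1,1]^D$, extend to elements of $\mathcal H$ of norm at most $R$. Then every solution with $f_0=0$ satisfies*
$$E(f_t)\le\frac{C\,\big(1+R^2\log(1+t)\big)}{t},$$
*where $C$ depends only on $\gamma,\tau,m,d$.*

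The proof is in Appendix B.

## IX. Comparison with the Baselines

We compare the limiting dynamics on two deterministic problems. The first adapts the example of [6] to the tangent kernel.

**Proposition 3.** *Let $\gamma\in(0,1)$.*

*(a) There is a two-state problem satisfying Assumptions 1 and 2 on which the semi-gradient mean field, that is, (3) with $J=0$, fails. Every solution whose head $q_1$ does not start at $Q_1^*$ eventually stays outside a fixed neighbourhood of $Q_1^*$.*

*(b) There is a single-task problem with two nonterminal states on which tabular FG-SFRQL fails. Every solution of the differential inclusion of [1] that starts at zero stays bounded away from the SFs of all policies.*

*Proof.* (a) Take the states $0$ and $R$ in $\mathbb R$, one action and $\phi=0$. Both states move to $R$. Let $\nu(\{R\})=\beta$. Near $Q_1^*=0$, the dynamics are $\dot q_1=-Aq_1$, where
$$A=\begin{pmatrix}K(0,0)&K(0,R)\\K(0,R)&K(R,R)\end{pmatrix}\begin{pmatrix}1-\beta&0\\0&\beta\end{pmatrix}\begin{pmatrix}1&-\gamma\\0&1-\gamma\end{pmatrix}.$$
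The kernel matrix is positive definite by Lemma 1(b), so $\det A>0$. Also,
$$\operatorname{tr}A=(1-\beta)\big(K(0,0)-\gamma K(0,R)\big)+\beta(1-\gamma)K(R,R).$$
Since $\mathsf k(0)>0$, we have $K(0,R)\to\infty$ as $R\to\infty$. Taking $R$ large and then $\beta$ small makes the trace negative. Both eigenvalues of $-A$ then have positive real part, so $0$ is a repeller.

(b) A first state has one action and leads to a second state, with feature $e_0$. The second state has two terminating actions, with features $e_1$ and $e_2$. These features are one-hot, with rewards $0,1,1$. The three pivots are equally likely.

Let $\xi_0,\xi_1,\xi_2$ be the corresponding table entries. After a constant change of time scale, the inclusion reads
$$\dot\xi_0=e_0+\gamma(\beta_1\xi_1+\beta_2\xi_2)-\xi_0,\qquad\dot\xi_a=e_a-\xi_a-\gamma\beta_a(e_0+\gamma\xi_a-\xi_0)\quad(a=1,2),$$
where $(\beta_1,\beta_2)$ is a probability vector supported on the greedy actions.

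Let $Q_0,Q_1,Q_2$ be the associated values. Put $v=\max(Q_1,Q_2)$ and $\Delta=\gamma v-Q_0$. Then $\dot Q_0=\Delta$ and $\dot Q_a=1-Q_a-\gamma\beta_a\Delta$. Hence $\Delta>0$ for small $t>0$.

While $\Delta>0$, the gap $|Q_1-Q_2|$ cannot increase. Thus $Q_1=Q_2$, which forces $\beta_1=\beta_2=\frac12$ almost everywhere. In this regime,
$$\tfrac{d}{dt}(1-v)=-(1-v)+\tfrac\gamma2\Delta,\qquad\dot\Delta=\gamma(1-v)-\big(1+\tfrac{\gamma^2}2\big)\Delta.$$
This system preserves positivity, so the regime lasts forever. Therefore
$$\xi_1-\xi_2=\frac{1-e^{-(1+\gamma^2/2)t}}{1+\gamma^2/2}\,(e_1-e_2).$$
Under every policy, the true difference is $e_1-e_2$. ∎

In (b), switching between tied actions creates a variance penalty even though the environment is deterministic. Averaging over next states cannot remove it. This is why we use the continuous backup (1).

## Appendix A: Proofs of the Lemmas

### Proof of Lemma 2

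Write $|v|_M=|v|/\sqrt M$ for $v\in\mathbb R^M$.

**Step 1: tightness.** Given the first $l$ layers, the coordinates of $z^{l+1}(s)-z^{l+1}(t)$ are centred Gaussians with variance at most $2|z^l(s)-z^l(t)|_M^2$. Jensen's inequality and induction give $\mathbb E|f(s;\theta_0)-f(t;\theta_0)|^j\le C_j|s-t|^j$ for every $j\ge2$. Likewise $\mathbb E|f(s;\theta_0)|^j\le C_j$. Kolmogorov's criterion with $j>n$ proves (a).

**Step 2: the gradient.** Fix an output $o$, and define the backpropagated vectors
$$v^L=\sqrt2\,(W^{L+1}_{o,\cdot})^\top,\qquad b^l=\mathbf 1\{z^l>0\}\odot v^l,\qquad v^{l-1}=\sqrt{2/M}\,(W^l)^\top b^l.$$
The blocks of $\nabla f_o$ are:

- $b^1\tilde s^\top/\sqrt M$ for the first layer;
- $\sqrt2\,b^l(x^{l-1})^\top/M$ for $2\le l\le L$;
- $\sqrt{2/M}\,x^L$ for row $o$ of the last layer.

With probability tending to one, all weight matrices have operator norm at most $4\sqrt M$ throughout the parameter ball. All these vectors then have bounded $|\cdot|_M$ norm, and the gradients are bounded.

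For $o'\ne o$, the last-layer blocks of $\nabla f_o$ and $\nabla f_{o'}$ are orthogonal. The other blocks of $\nabla f_{o'}(t;\theta_0)$ depend linearly on the Gaussian row $W^{L+1}_{o',\cdot}$, through a map of norm $O_P(M^{-1/2})$. That map and $\nabla f_o(s;\theta_0)$ are independent of the row. So the inner product of the two gradients tends to zero. With Lemma 1(a), this proves convergence to $K(s,t)I$ at $\theta_0$, for fixed $s,t$.

**Step 3: the backpropagated vectors are spread out.** Fix an input $s_0$ and work at $\theta_0$. Given the previous layer, the coordinates of $z^l$ are independent centred Gaussians. Their variance tends in probability to $|\tilde s_0|^2\ge1$.

We claim that $v^l$ is a vector of conditionally independent centred Gaussians of bounded variance, plus a vector of Euclidean norm $O_P(1)$. This is clear for $l=L$.

For $l<L$, let $\Pi$ be the orthogonal projection onto $(x^l)^\perp$. The vector $b^{l+1}$ depends on $W^{l+1}$ only through $W^{l+1}x^l$, which is conditionally independent of $W^{l+1}\Pi$. Hence $\Pi v^l$ is conditionally $\mathcal N(0,2|b^{l+1}|_M^2\Pi)$. Adding one independent Gaussian component along $x^l$ makes it isotropic.

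By homogeneity, $v^l\cdot x^l=\sqrt M f_o(s_0;\theta_0)$, while $|x^l|_M^2\to|\tilde s_0|^2/2$. Thus $|(I-\Pi)v^l|=O_P(1)$, which proves the claim.

**Step 4: uniformity.** Let $|s-s_0|\le r\le1$ and $|\theta-\theta_0|\le\rho$. Let $\Delta$ denote the change from $(s_0,\theta_0)$ to $(s,\theta)$. Forward induction gives $|\Delta z^l|_M\le C(r+\rho/\sqrt M)$.

A neuron changes its activation only if its initial preactivation is at most $r^{2/3}$ in size, or changes by more than $r^{2/3}$. The fraction of such neurons is at most $Cr^{2/3}+o_P(1)$, uniformly in $(s,\theta)$.

The Gaussian vector in Step 3 has a bounded empirical fourth moment with probability tending to one. By Cauchy–Schwarz, the restriction of the initial $v^l$ to these neurons has $|\cdot|_M$ norm at most $Cr^{1/6}+o_P(1)$. Backward induction gives the same bound for $|\Delta b^l|_M$, and hence for $|\Delta\nabla f_o|$.

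The constant $C$ does not depend on $s_0$ or $r$. Apply this bound and Step 2 on a finite $r$-net of $\Omega$. Letting $M\to\infty$ and then $r\to0$ proves (b), since $K$ is continuous. ∎

### Proof of Lemma 3

**Step 1: descent.** For every $s'$, the curve $t\mapsto f_t(s')$ is locally Lipschitz. Proposition 1(b) gives
$$\sigma(f_t(s'))-\sigma(f_0(s'))=-\int_0^tJ_v(s')g_v(s')\,dv.$$
By Fubini's theorem, $\delta_{f_t}(s,a)$ has derivative $-\mathbb E[g_t(s,a)-J_t(s')g_t(s')\mid s,a]$ for almost every $t$. Integrating the derivative of $\frac12|\delta_{f_t}|^2$ and using (2) with $h=g_t$ proves (a).

**Step 2: bounded iterates.** Write $f^k=f(\cdot;\theta_k)$. Suppose that $f^0\in\mathcal K$ and $\zeta_M(\rho)\le1$. This event depends only on $\theta_0$. On it, the gradients in the ball of radius $\rho$ are bounded by a constant independent of $\rho$.

The change in $f$ along a parameter segment is the integral of its backpropagated derivative. This holds despite the ReLU kinks, since a Lipschitz function has derivative zero almost everywhere on its zero set. So, while $\theta_k$ is in the ball,
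$$|\theta_{k+1}-\theta_k|\le C\alpha\big(1+|\theta_k-\theta_0|\big),$$
with $C$ independent of $\rho$. Choose $\rho=e^{CT}$. By induction, all iterates stay in the ball.

Consequently, in the supremum norm,
$$f^{k+1}-f^k=-\alpha\hat g_k+O\big(\alpha\zeta_M(\rho)\big),$$
where $\hat g_k\in\mathcal H$ represents the functional $h\mapsto\hat\delta\cdot\big(h(s,a)-J^\circ(f^k(s'))h(s')\big)$. The $\hat g_k$ are uniformly bounded in $\mathcal H$. Thus every $f^k$ lies within $O(\zeta_M(\rho))$ of a fixed compact subset of $C(\Omega)$.

**Step 3: noise and bias.** Under repeated sampling, the conditional mean of $\hat g_k$ is $g(f^k,J^\circ\circ f^k)$. Doob's inequality in $\mathcal H$ bounds the expected squared maximum of the accumulated noise by $C\alpha T$.

For nearest-neighbour sampling, represent transitions as $s'=F(s,a,\xi)$, with $F$ Borel and $\xi$ independent and uniform. Let $\bar\xi$ be the noise of the companion. Then $s''=F(s,a,\bar\xi)$ is an exact independent second sample at $(s,a)$.

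We use Stone's lemma [24, Ch. 5]. If $X_{(1)}$ is the nearest to $X$ of $N$ independent copies of a random vector $X$, then $\mathbb E|Y(X_{(1)})-Y(X)|\to0$ for every bounded Borel $Y$. Apply it for each value of $\bar\xi$, and then use dominated convergence. This gives
$$\mathbb E\big[\,|\bar s'-s''|+|y(\bar s,\bar a,\bar s')-y(s,a,s'')|\,\big]\to0.$$
By Step 2, the $f^k$ share a modulus of continuity up to $O(\zeta_M(\rho))$. Replacing the companion by $(s,a,s'')$ therefore changes $\hat g_k$ by $o(1)$ in expected norm, uniformly in $k$.

In both cases, on the event of Step 2,
$$\max_{k\le T/\alpha}\Big\|f^k-f^0+\alpha\sum_{j<k}g(f^j,J^\circ\circ f^j)\Big\|_\infty\to0\quad\text{in probability}.\tag{7}$$

**Step 4: identification of the limit.** If (b) failed, there would be a sequence of realizations with $\alpha\to0$ and vanishing error in (7), whose endpoints stay at distance more than $\eta$ from all solution endpoints.

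By (7), the compact embedding and the Arzelà–Ascoli theorem, a subsequence of the curves $t\mapsto f^{\lfloor t/\alpha\rfloor}$ converges uniformly on $[0,T]\times\Omega$. Its limit $f_t$ is continuous and has $f_0\in\mathcal K$. The residuals also converge uniformly.

Along a further subsequence, the matrices $J^\circ(f^{\lfloor t/\alpha\rfloor}(s'))$ converge weak-* in $L^\infty(dt\otimes\nu)$ to some $J_t(s')$. Mazur's lemma, upper semicontinuity and convexity give $J_t(s')\in\partial\sigma(f_t(s'))$ almost everywhere. On the exceptional null set, redefine it as $J^\circ(f_t(s'))$.

The law of $s'$ is absolutely continuous with respect to $\nu$, so the time integral of (2) passes to the limit for each $h$. Taking $h$ to be a kernel section yields (3). Thus $f_t$ is a solution, which is a contradiction. ∎

### Proof of Lemma 4

**Part (a).** Since $r_k\le1$, a common modulus of continuity implies (4). Lusin's theorem then covers a fixed Borel function. For Lipschitz combinations, intersect the sets $G_k$.

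Let $F_k$ be slow with $|F_k|\le C$, and fix $\eta>0$. Since $\nu P_a\ll\nu$, we can choose $G_k$ satisfying (4) with $\nu P_a(G_k^c)\le\eta^2$. Take $\mathcal S_\eta$ and a constant $\Lambda'$ from Assumption 2. By Markov's inequality,
$$G'_k=\{s\in\mathcal S_\eta:P(G_k^c\mid s,a)\le\eta\}$$
has measure at least $1-2\eta$.

For $s,t\in G_k'$, with probability at least $1-3\eta$, the coupled next states both lie in $G_k$ and are within $\Lambda'|s-t|$ of each other. Therefore
$$|P_aF_k(s)-P_aF_k(t)|\le(1+6C)\eta+\Lambda\Lambda'|s-t|/r_k.$$
As $\eta$ is arbitrary, $P_aF_k$ is slow.

**Part (b).** Let $B'$ be the truncation level, and drop the index $k$. After division by a constant, we may extend $u$ to $\mathbb R^n$ with $\|u\|_{H^p}\le\rho$. The rescaled function $v(x)=u(rx)$ satisfies
$$\int|\xi|^{2p}|\hat v(\xi)|^2\,d\xi\le r^{2p-n}\rho^2=r^{-n}.$$
Fix an integer $j>p+1$, a large $A$ and a small $\beta>0$. Split $v=v_1+v_2$ into the frequencies $|\xi|\le A$ and $|\xi|>A$. Then
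$$\|v_2\|_{L^2}^2\le A^{-2p}r^{-n},\qquad\|\nabla^jv_1\|_{L^2}^2\le A^{2(j-p)}r^{-n}.$$

Cover $\Omega/r$ by $O(r^{-n})$ unit grid cubes. Discard three sets:

- the set where $|v_2|>\eta/2$, of volume at most $4\eta^{-2}A^{-2p}r^{-n}$;
- the cubes on which $\int|\nabla^jv_1|^2>A^{2(j-p)}/\beta$, of total volume at most $\beta r^{-n}$;
- the points within $\beta$ of a cube boundary, of volume $O(\beta r^{-n})$.

We have $j>n/2+1$. On each remaining cube, the Bramble–Hilbert lemma and the Sobolev embedding therefore give a polynomial $\Pi$ of degree less than $j$ with $\|v_1-\Pi\|_{C^1}\le C_1$. The constant $C_1$ depends only on $A,\beta,n,j$.

There is $t_0=t_0(\beta)>0$ such that every nonzero polynomial of degree less than $j$ satisfies, on the cube,
$$\operatorname{vol}\{|\Pi|\le t_0\|\Pi\|_{C^1}\}\le\beta.$$
Otherwise, compactness would produce a polynomial of norm one that vanishes on a set of positive volume. Discard this set too, in each cube where $\Pi\ne0$.

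There are now two cases in each cube.

- If $t_0\|\Pi\|_{C^1}\le B'+C_1$, then $\|v_1\|_{C^1}\le C_1+(B'+C_1)/t_0$.
- Otherwise, the truncation of $v_1$ equals $B'\operatorname{sign}\Pi$ at all remaining points. Remaining points of opposite sign are at least $2t_0$ apart.

Remaining points in different cubes are at least $\beta$ apart. Hence the truncation of $v_1$ is Lipschitz on the whole remaining set, with a constant independent of $k$. On that set, the truncation of $v$ differs from it by at most $\eta/2$.

Scaling back gives (4) outside a set of volume at most $4\eta^{-2}A^{-2p}+O(\beta)$. Choose $A$ and $\beta$ so that any set of this volume has mass at most $\eta/3$ under the absolutely continuous part of $\nu$.

Finally, add to $G_k$ a fixed finite set of atoms that carries all but $\eta/3$ of the atomic mass. Remove the other points of $G_k$ in small fixed balls around these atoms, losing absolutely continuous mass at most $\eta/3$. Each added atom is at a fixed positive distance from the rest of $G_k$. Since $r_k\le1$, (4) persists with a larger $\Lambda$.

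**Part (c).** Take $G_k$ and $\Lambda\ge1$ from (4). Truncate the function
$$x\mapsto\inf_{t\in G_k}\big\{F_k(t)+\Lambda|x-t|/r_k\big\}$$
to $[-1,1]$. The result is $\Lambda/r_k$-Lipschitz on $\mathbb R^n$ and lies within $\eta$ of $F_k$ on $G_k$.

Convolve it with a standard mollifier of radius $r'=\eta r_k/\Lambda$, which changes it by at most $\eta$. Then multiply by a fixed smooth, compactly supported cutoff that takes values in $[0,1]$ and equals one on $\Omega$. Call the result $h_k$.

We have $|h_k|\le1$, $\|h_k\|_{L^2}\le C$ and $\|h_k\|_{H^j}\le C(r')^{-j}$ for a fixed integer $j>p$. Interpolation gives
$$\|h_k\|_{H^p}\le C(r')^{-p}=C(\Lambda/\eta)^p\rho_k.\qquad∎$$

### Proof of Lemma 5

It suffices to show that, if $E(f_k)\to0$, then $f_k$ satisfies (i)–(iii) for large $k$.

Call a sequence of nonnegative functions *null* if it is uniformly bounded and tends to zero in $\nu$-measure. The operator $\mathcal Pe=\max_aP_ae$ is monotone and sublinear. It maps null sequences to null sequences, since $\nu P_a\ll\nu$.

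**Step 1: values and SFs.** Define
$$e_k(s)=\|\operatorname{clip}f_k(s)-f^*(s)\|_\omega,\qquad d_k(s)=\|\operatorname{clip}f_k(s)-\mathcal Tf_k(s)\|_\omega.$$
Clipping fixes $\mathcal Tf_k$, so $d_k\le\|\delta_{f_k}\|_\omega$. Since $\mu(a\mid s)>0$, the sequence $d_k$ is null. Proposition 1 gives $e_k\le d_k+\lambda\mathcal Pe_k$. Hence, for every $H$,
$$e_k\le\sum_{t<H}\lambda^t\mathcal P^td_k+C\lambda^H.$$
So $e_k$ is null, and $\mathcal Tf_k\to f^*$ boundedly in measure. Thus $f_k=\mathcal Tf_k+\delta_{f_k}\to f^*$ in $L^2(\mu)$, which gives (i).

**Step 2: policies.** We follow the GPI argument of [3]. Let $U=\max_iQ_w^{\pi_i}$ and $W=\max_aU$. Then
$$W\ge\max_iV_w^{\pi_i},\qquad U(s,a)\le\mathbb E[w\cdot\phi+\gamma W(s')\mid s,a].$$
The estimated scores differ from $U(s,\cdot)$ by at most $\omega_De_k(s)$, uniformly in $w$. Hence $W(s)\le U(s,\hat\pi_w(s))+2\omega_De_k(s)$. Iterating,
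$$V_w^{\hat\pi_w}\ge W-2\omega_D\sum_{t\ge0}\gamma^t\mathcal P^te_k.$$
The series is null and does not depend on $w$. Its $\nu_0$-integral tends to zero, because $\nu_0\ll\nu$. This proves the first inequality of (iii). The same argument with $U=Q_i^*$ proves (ii).

The policy $\pi_i$ loses at most $\tau\log|\mathcal A|$ per step relative to $\max_aQ_i^*$. Hence $V_{w_i}^{\pi_i}\ge V_{w_i}^*-B\tau\log|\mathcal A|$. Replacing $w_i$ by $w$ changes the value of any policy by at most $B\|w-w_i\|_1$. This gives the second inequality of (iii). ∎

## Appendix B: Proofs of the Propositions

### Proof of Proposition 1

(a) By (1), $\sigma=\sigma\circ\operatorname{clip}$, and its entries are bounded by $\gamma B$. So the entries of $\mathcal Tf$ are bounded by $1+\gamma B=B$.

For the other claims, it suffices to consider the Jacobian $J$ of one valid piece. Its columns vanish at entries of $z$ outside $[-B,B]$, so $Jz=J\operatorname{clip}z$.

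A value component of $Jh$ is $\gamma$ times either an entry of $h$ in the same coordinate, or a combination of earlier coordinates with total weight at most one. An SF component is $\gamma$ times a sum of two terms:

- a combination of entries in the same coordinate, with total weight at most one;
- $1/\tau$ times the softmax covariance of that coordinate of $\bar\psi_i$ with the derivative of $U_i$, which involves only earlier coordinates.

In every case,
$$|(Jh)_c|\le\gamma\max_a|h_c(a)|+\kappa\max_{c'<c,\ a}|h_{c'}(a)|\le(\gamma\omega_c+\kappa\omega_{c-1})\|h\|_\omega=\lambda\omega_c\|h\|_\omega.$$

(b) Along the curve, the difference between $\sigma$ and any one piece is locally Lipschitz. It vanishes whenever that piece is valid, so its derivative vanishes at almost all such times. There are finitely many pieces, and the identity extends to convex combinations. Integration along segments gives the Lipschitz bound.

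(c) Clipping fixes $f^*$. Since $w_i\cdot\psi^{\pi_j}\le Q_i^*$, the GPI scores at $f^*$ are $U_i=Q_i^*$. Thus $\mathcal Tf^*=f^*$ is the list of Bellman equations for $Q_i^*$ and $\psi^{\pi_i}$. Uniqueness follows from (b). ∎

### Proof of Proposition 2

For each $t$, Proposition 1(a) gives a unique bounded solution $\varphi_t$ of
$$\varphi_t(s,a)=\mathbb E\big[y+\sigma(f_t(s'))+J_t(s')\big(\varphi_t(s')-f_t(s')\big)\ \big|\ s,a\big].$$
Since $J_tf_t=J_t\operatorname{clip}f_t$, we have $\|\varphi_t\|_\infty\le C$. By hypothesis, $\varphi_t$ then extends to $\mathcal H$ with norm at most $R'=CR$.

The function $h=f_t-\varphi_t$ satisfies $h(s,a)-\mathbb E[J_t(s')h(s')\mid s,a]=\delta_{f_t}(s,a)$. By (2),
$$2E(f_t)=\langle g_t,f_t-\varphi_t\rangle_{\mathcal H}\le-\tfrac12\tfrac{d}{dt}\|f_t\|_{\mathcal H}^2+R'\|g_t\|_{\mathcal H}\quad\text{for almost every }t.$$
Let $I=\int_0^tE(f_v)\,dv$. Since $f_0=0$, integration gives $2I\le R'\int_0^t\|g_v\|_{\mathcal H}\,dv$. By Cauchy–Schwarz, Lemma 3(a) and integration by parts,
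$$4I^2\le R'^2\log(1+t)\int_0^t(1+v)\|g_v\|_{\mathcal H}^2\,dv\le R'^2\log(1+t)\,\big(E(0)+I\big).$$
Hence $I\le\max\{E(0),\tfrac12R'^2\log(1+t)\}$, where $E(0)\le D/2$. Finally, $E(f_t)\le I/t$ because $E(f_t)$ is nonincreasing. ∎
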